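\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bd}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\Med}{Med}

\begin{document}

\title{On the halfspace median of the multivariate generalized hyperbolic and related distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
A skewed distribution on $\R^d$, $d\geq2$, usually has no point that is a median in every direction. We determine how close the generalized hyperbolic (GH) distribution comes to having one. For all $d\geq2$ and all parameter values, its halfspace (Tukey) median is unique and has depth greater than $\sqrt2-1$. This constant is best possible, and it is valid for every normal variance-mean mixture in which the logarithm of the mixing variable has a log-concave density. A skewed GH distribution has a point of depth $1/2$ if and only if its index $\lambda$ is zero. For each $\lambda\neq0$ we identify the best possible lower bound for the depth of the median. This bound is strictly increasing in $|\lambda|$, equals $0.4804\ldots$ when $|\lambda|=1$, and equals $1/2-(1+o(1))/(24\sqrt{2\pi|\lambda|})$ as $|\lambda|\to\infty$. We also obtain two-sided inequalities, with optimal constants, for the position of the median.
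\end{abstract}

\noindent{\bf Keywords:} Generalized hyperbolic distribution; variance-gamma distribution; normal variance-mean mixture; halfspace median; angular symmetry; inequality

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; 62H05

\section{Introduction}

Let $W\sim GIG(\lambda,\delta,\gamma)$ be a generalized inverse Gaussian random variable, whose density is proportional to
\begin{equation}\label{gig}
w^{\lambda-1}\exp\big(-(\delta^2/w+\gamma^2w)/2\big),\quad w>0.
\end{equation}
Here $\lambda\in\R$ and $\delta,\gamma>0$. We also allow $\delta=0$ if $\lambda>0$, and $\gamma=0$ if $\lambda<0$. The $d$-dimensional generalized hyperbolic (GH) distribution of Barndorff-Nielsen \cite{bn77} is the law of
\begin{equation}\label{mix}
\bd X=\bd\mu+W\Sigma\bd\beta+\sqrt W\,\Sigma^{1/2}\bd Z,
\end{equation}
where $\bd\mu,\bd\beta\in\R^d$, the matrix $\Sigma$ is positive definite, and $\bd Z$ is a standard normal vector independent of $W$. The cases $\delta=0$, $\gamma=0$ and $\lambda=-1/2$ are the variance-gamma (VG), GH skew-$t$ and normal-inverse Gaussian distributions. For a general positive $W$, the law of (\ref{mix}) is called a normal variance-mean mixture. We write $b=(\bd\beta^\top\Sigma\bd\beta)^{1/2}$ and, in the GH case, $\alpha=\sqrt{\gamma^2+b^2}$.

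For $d=1$, Gaunt and Merkle \cite{gm21} bounded the mode of the GH distribution, and conjectured bounds and monotonicity properties for the medians of the GH and related distributions. Gaunt and Ouimet \cite{go26} have recently resolved these conjectures. One feature of the results is that the median is almost, but not exactly, linear in the skewness parameter. For example, if $S\sim\chi^2_r$ with $r\geq2$, and $N$ is an independent standard normal variable, then for all $\theta,\sigma>0$,
\[(r-1)\theta<\Med(\theta S+\sigma\sqrt SN)\leq(r-2+2\log2)\theta,\]
and the median is strictly decreasing in $\sigma$ \cite[Corollary 2.3]{go26}. Now, the projections of a GH vector are univariate GH variables with a common mixing variable and varying skewness. This suggests the following question. \emph{Is there a single point that is a median of all the projections of a GH vector? If not, how close can one come?}

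The question is measured by Tukey's \cite{t75} halfspace depth and its maximum,
\[\HD(\bd x)=\inf_{|\bd u|=1}\PP(\bd u^\top\bd X\geq\bd u^\top\bd x),\qquad D(\bd X)=\max_{\bd x\in\R^d}\HD(\bd x).\]
A maximiser $\bd m$ is called a halfspace median. For every $\bd u\neq\bd0$, the number $\bd u^\top\bd m$ is a quantile of $\bd u^\top\bd X$ whose level lies between $D(\bd X)$ and $1-D(\bd X)$. For absolutely continuous distributions we have $1/(d+1)\leq D(\bd X)\leq1/2$ \cite{dg92}, and $D(\bd X)=1/2$ precisely when $\bd X$ is angularly symmetric about some point \cite{rs04}. For log-concave densities the lower bound can be replaced by $1/\e$ \cite{cn91}, but GH densities are not log-concave in general.

The closest earlier work is that of Giorgi and McNeil \cite{gm16}, who used the depth contours of GH distributions as scenario sets for financial stress testing. They introduced $1/2-D(\bd X)$ as a measure of multivariate skewness, along with a variant that is easier to compute, and used numerical experiments to relate such skewness to the nearly elliptical shape of the contours. We are not aware of any bound for either measure that is specific to the GH family.

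In Theorem \ref{thmmix} we prove that every GH vector satisfies
\[D(\bd X)>\sqrt2-1=0.4142\ldots,\]
and that the constant cannot be improved. The proof uses only that $\log W$ has a log-concave density. For arbitrary continuous mixing laws the best constant is $1/3$. In Theorem \ref{thmdepth} we find the best constant for each fixed $\lambda\neq0$, and show that it increases strictly with $|\lambda|$. For instance, if $|\lambda|\geq1$, then $\bd u^\top\bd m$ lies between the $48\%$ and $52\%$ quantiles of $\bd u^\top\bd X$ for all $\bd u\neq\bd 0$, however large the dimension or the skewness (Corollary \ref{corvalues}). Theorem \ref{thmpos} shows that, for $d\geq2$ and $b>0$, an exact common median exists only when $\lambda=0$. It also locates $\bd m$ by inequalities of the same form as those of \cite{gm21} for the mode. The second skewness measure of \cite{gm16} is treated in Section \ref{secfurther}. The facts about special functions that we need are stated in Appendix \ref{app}.

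If $b=0$, then $\bd X$ is elliptically symmetric, its only halfspace median is $\bd\mu$, and $D(\bd X)=1/2$. \emph{From now on we assume that $d\geq2$ and $b>0$.} Throughout, $N$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$, that is independent of the mixing variables.

\section{The halfspace median of normal variance-mean mixtures}\label{sec2}

In this section $W$ is any positive random variable with a continuous distribution function. Depth is affine invariant, so, as in \cite{gm16}, we may carry out proofs in the canonical form
\begin{equation}\label{canon}
\bd X=bW\bd e_1+\sqrt W\bd Z.
\end{equation}
The point $\bd\mu+t\Sigma\bd\beta$ then becomes $tb\bd e_1$. For $c\geq0$ and $t\in\R$, put
\begin{equation}\label{psi}
\psi(c,t)=\PP(cW+\sqrt WN>ct)-\frac12=\E\,\Phi\bigg(c\,\frac{W-t}{\sqrt W}\bigg)-\frac12,
\end{equation}
and put $\psi(\infty,t)=\PP(W>t)-1/2$. By bounded convergence, $\psi$ is continuous on $[0,\infty]\times\R$. We have $\psi(0,t)=0$, and $\psi(c,\cdot)$ is strictly decreasing for $0<c<\infty$. For $t>0$ and $0<b\leq\infty$, define the continuous non-negative functions
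\[U_b(t)=\max_{0\leq c\leq b}\psi(c,t),\qquad L_b(t)=-\min_{0\leq c\leq b}\psi(c,t).\]
They increase to $U_\infty(t)$ and $L_\infty(t)$ as $b\to\infty$.

It is helpful to pass to a logarithmic scale. Let $Y=\log W$ have distribution function $F$, and write
\[s=\log t,\qquad\kappa=2c\sqrt t,\qquad T_\kappa=2\arsinh(N/\kappa).\]
Then $c(W-t)/\sqrt W=\kappa\sinh((Y-s)/2)$. As $T_\kappa$ is symmetric, we have, for $t>0$ and $0<c\leq\infty$,
\begin{equation}\label{rep}
\psi(c,t)=\PP(Y-s>T_\kappa)-\frac12=\frac12\E\,A(s,|T_\kappa|),
\end{equation}
where
\[A(s,r)=\PP(Y>s+r)-\PP(Y<s-r)=1-F(s+r)-F(s-r).\]

\begin{lemma}\label{lemred}
(i) Let $b<\infty$, or let $b=\infty$ and suppose that $W$ has a positive density on $(0,\infty)$. Then $U_b-L_b$ is strictly decreasing and has a unique zero $t_b>0$. The number $\varepsilon_b=U_b(t_b)=L_b(t_b)$ satisfies
\begin{equation}\label{sand}
\min\{U_b(t),L_b(t)\}\leq\varepsilon_b\leq\max\{U_b(t),L_b(t)\},\quad t>0.
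\end{equation}

\noindent(ii) The vector (\ref{mix}) has the unique halfspace median $\bd m=\bd\mu+t_b\Sigma\bd\beta$, and $D(\bd X)=1/2-\varepsilon_b$. In particular, for given $b$, neither $t_b$ nor $D(\bd X)$ depends on $d\geq2$.
\end{lemma}

\begin{proof}
(i) Let $t<t'$. Then $U_b(t)\geq U_b(t')$, strictly if $U_b(t')>0$, and $L_b(t)\leq L_b(t')$, strictly if $L_b(t)>0$. If $U_b(t')=L_b(t)=0$, then $\psi(b,t)>\psi(b,t')$ shows that $U_b(t)>0$ or $L_b(t')>0$. Hence $U_b-L_b$ is strictly decreasing.

By (\ref{rep}), $L_b(t)\leq F(s)/2$ and $U_b(t)\leq(1-F(s))/2$. Also, $\psi(b,t)$ has a positive limit as $t\downarrow0$ and tends to $-1/2$ as $t\to\infty$. Thus $U_b-L_b$ takes both signs, and $t_b$ exists. Inequality (\ref{sand}) follows from the monotonicity of $U_b$ and $L_b$.

\vspace{2mm}

\noindent(ii) If $\bd u$ is a unit vector with $u_1=c/b\geq0$, then $\bd u^\top\bd X=_dcW+\sqrt WN$. Considering both $\bd u$ and $-\bd u$ gives
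\begin{equation}\label{axis}
\HD(tb\bd e_1)=1/2-\max\{U_b(t),L_b(t)\},\quad t>0,
\end{equation}
so $t_bb\bd e_1$ has depth $1/2-\varepsilon_b$. Choose distinct $c_+,c_-\in(0,b]$ with $\psi(c_\pm,t_b)=\pm\varepsilon_b$. (If $\varepsilon_b=0$, any two distinct values will do.) Put $k_\pm=(c_\pm^{-2}-b^{-2})^{1/2}$, so that $k_++k_->0$.

Let $\bd x=(tb,\bd y)$, with $t\in\R$ and $\bd y\in\R^{d-1}$. Taking $u_1=c_\pm/b$, and the remaining part of $\bd u$ antiparallel or parallel to $\bd y$, we obtain
\[\HD(\bd x)\leq\tfrac12-\psi(c_+,t-k_+|\bd y|),\qquad\HD(\bd x)\leq\tfrac12+\psi(c_-,t+k_-|\bd y|).\]
If $\HD(\bd x)\geq1/2-\varepsilon_b$, it follows that $t+k_-|\bd y|\leq t_b\leq t-k_+|\bd y|$. Hence $\bd y=\bd0$ and $t=t_b$.
\end{proof}

Suppose that $W$ has a positive density. Taking $t=t_\infty$ in (\ref{sand}) shows that
\begin{equation}\label{blim}
\lim_{b\to\infty}\varepsilon_b=\varepsilon_\infty.
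\end{equation}
Moreover, $\varepsilon_\infty=\frac12\min_s\sup_\kappa|\E A(s,|T_\kappa|)|$. Therefore $\varepsilon_\infty$ is unchanged if $W$ is multiplied by a positive constant or replaced by $1/W$.

\begin{theorem}\label{thmmix}
Let $\bd X$ be given by (\ref{mix}), where $d\geq2$, $b>0$ and $W$ has a continuous distribution function.

\vspace{2mm}

\noindent(i) $D(\bd X)=1/2$ if and only if $W/t=_dt/W$ for some $t>0$. In that case $t_b=t$.

\vspace{2mm}

\noindent(ii) $D(\bd X)>1/3$, and the constant is best possible.

\vspace{2mm}

\noindent(iii) If $\log W$ has a log-concave density, then
\begin{equation}\label{root2}
D(\bd X)>\sqrt2-1.
\end{equation}
In particular, (\ref{root2}) holds for every GH distribution. For each $d\geq2$ the constant is best possible, even among VG distributions.
\end{theorem}

\begin{proof}
(i) If $Y$ is symmetric about $s=\log t$, then $\psi(\cdot,t)=0$ by (\ref{rep}), so $t_b=t$ and $\varepsilon_b=0$. Conversely, let $\varepsilon_b=0$ and put $V=(W-t_b)/\sqrt W$. Differentiating (\ref{psi}) gives $\E[V\e^{-c^2V^2/2}]=0$ for $0<c<b$, and hence, by analyticity, for all $c>0$. By the uniqueness theorem for Laplace transforms, the laws of $V$ and $-V$ agree on $(0,\infty)$. Thus $V$ is symmetric, and so is $Y-\log t_b=2\arsinh(V/(2\sqrt{t_b}))$.

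\vspace{2mm}

\noindent(ii) The functions $\sup_{r\geq0}A(s,r)$ and $\sup_{r\geq0}(-A(s,r))$ are non-negative and continuous in $s$, and their difference tends to $\pm1$ as $s\to\mp\infty$. Fix an $s$ at which they have a common value $\eta$, and let $t=\e^s$. If $\eta=0$, then $D(\bd X)=1/2$, so suppose that $\eta>0$. For $0<c<\infty$ the variable $|T_\kappa|$ is unbounded, and $A(s,r)\to0$ as $r\to\infty$. Hence (\ref{rep}) gives $|\psi(c,t)|<\eta/2$ for all $c\in[0,b]$, and therefore
\begin{equation}\label{Deta}
D(\bd X)>(1-\eta)/2.
\end{equation}
Both suprema are attained, say $A(s,r_1)=\eta$ and $A(s,r_2)=-\eta$. In bounding $\eta$ we may replace $(Y,s)$ by $(-Y,-s)$, and so may assume that $r_1<r_2$. We have
\begin{equation}\label{four}
F(s-r_1)+F(s+r_1)=1-\eta,\qquad F(s-r_2)+F(s+r_2)=1+\eta.
\end{equation}
Thus $\eta\leq F(s-r_2)\leq F(s-r_1)\leq(1-\eta)/2$. So $\eta\leq1/3$, and (\ref{Deta}) gives the bound.

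For optimality, let $Y=kY_0$, where $Y_0$ has density $2/3$ on $(0,1)$ and $1/3$ on $(-2,-1)$. Then $\psi(\infty,1)=1/6$. For $t=1$ and $c=\e^{-k/2}$, we have $|T_\kappa|/k\to1$ almost surely as $k\to\infty$, and so $\psi(c,1)\to-1/6$. Taking $k$ large and then $b$ large in (\ref{sand}) makes $D(\bd X)$ arbitrarily close to $1/3$.

\vspace{2mm}

\noindent(iii) The hypothesis is preserved when $Y$ is replaced by $-Y$, and it implies that $F$ is log-concave \cite{p73}. The function $r\mapsto F(s-r)F(s+r)$ is then even and log-concave, and so is non-increasing on $[0,\infty)$. Using (\ref{four}) and the inequalities $x+y-1\leq xy\leq(x+y)^2/4$ for $x,y\in[0,1]$, we get
\[\eta\leq F(s-r_2)F(s+r_2)\leq F(s-r_1)F(s+r_1)\leq(1-\eta)^2/4.\]
Hence $\eta\leq3-2\sqrt2$, and (\ref{root2}) follows from (\ref{Deta}). In the GH case, $Y$ has the log-concave density
\begin{equation}\label{g}
g(y)\propto\exp\big(\lambda y-(\gamma^2\e^y+\delta^2\e^{-y})/2\big),\quad y\in\R.
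\end{equation}

For optimality, let $W$ have the gamma distribution $\Gamma(\lambda,1)=GIG(\lambda,0,\sqrt2)$, and let $\lambda\downarrow0$. Since $\e^{-x}x^\lambda\leq\Gamma(\lambda+1)\PP(W\leq x)\leq x^\lambda$, we have $\PP(\lambda Y\leq y)\to\min\{\e^y,1\}$. The convergence is uniform because the limit is a continuous distribution function. Let $t$ vary in such a way that $t^\lambda\to q\in(0,1)$. For $c=1/2$ we have $\kappa=\sqrt t$, so $\lambda|T_\kappa|\to-\log q$ almost surely. Hence, by (\ref{rep}),
\begin{equation}\label{small}
\psi(\infty,t)\to1/2-q,\qquad\psi(1/2,t)\to-q^2/2.
\end{equation}
For $q=\sqrt2-1$ we have $1/2-q=q^2/2$. By (\ref{sand}), (\ref{blim}) and (\ref{root2}), it follows that
\begin{equation}\label{smalllim}
\lim_{\lambda\downarrow0}\lim_{b\to\infty}(1/2-\varepsilon_b)=\sqrt2-1.\qedhere
\end{equation}
\end{proof}

\begin{remark}
The quantity $\min_s\sup_r|A(s,r)|$ is a classical measure of asymmetry; see \cite{sn73} for its sample version. Given Lemma \ref{lemred}, the non-strict form of the bound in (ii) also follows from the planar case of the bound $1/(d+1)$. Part (i) applies to lognormal mixing, and part (iii) applies to Weibull and Pareto mixing.
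\end{remark}

\section{Inequalities for the generalized hyperbolic distribution}\label{sec3}

We now take $W\sim GIG(\lambda,\delta,\gamma)$. Positions on the ray $\bd\mu+t\Sigma\bd\beta$, $t>0$, are conveniently described by the increasing function
\[a(t)=\tfrac12(\gamma^2t-\delta^2/t).\]
For $\gamma>0$ its inverse is
\[\xi(a)=\frac1{\gamma^2}\Big[a+\sqrt{a^2+\delta^2\gamma^2}\Big],\]
which is the expression that appears in the univariate bounds of \cite{gm21,go26}. Conditions under which $\psi(\cdot,t)$ is monotone were given in \cite[Lemma 3.3]{go26}. At the halfspace median this function is not monotone when $\lambda\neq0$, and we need the following description of its shape.

\begin{lemma}\label{lemshape}
Let $\lambda>0$ and $t>0$. There is a $c_0\in[0,\infty]$ such that $\psi(\cdot,t)$ is strictly decreasing on $[0,c_0]$ and strictly increasing on $[c_0,\infty]$. If $0<c_0<\infty$, then $a(t)$ lies strictly between $0$ and $\lambda$. If $t=t_b$, where $0<b\leq\infty$, then
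\begin{equation}\label{equi}
0<c_0<b\quad\text{and}\quad\psi(b,t_b)=-\psi(c_0,t_b)=\varepsilon_b>0.
\end{equation}
For $\lambda<0$ the same statements hold with $-\psi$ in place of $\psi$.
\end{lemma}

\begin{proof}
Write $v=\sinh(r/2)$ and $a=a(t)$. For $0<\kappa<\infty$, (\ref{psi}) and (\ref{g}) give
\[\frac{\partial\psi}{\partial\kappa}=\int_0^\infty v\varphi(\kappa v)\big(g(s+r)-g(s-r)\big)\dd r,\qquad\log\frac{g(s+r)}{g(s-r)}=2(\lambda r-a\sinh r).\]
Let $\lambda>0$. The integrand is positive if $a\leq0$, and negative if $a\geq\lambda$. If $0<a<\lambda$, there is a $v_0>0$ such that the integrand is positive for $v<v_0$ and negative for $v>v_0$. After multiplication by $\e^{\kappa^2v_0^2/2}$, it is strictly increasing in $\kappa$ for every $v\neq v_0$. So $\e^{\kappa^2v_0^2/2}\,\partial\psi/\partial\kappa$ is strictly increasing, which proves the first two assertions.

In particular, $\psi(\cdot,t_b)$ does not vanish identically on $[0,b]$, so $\varepsilon_b>0$. This function starts from $0$, and its extreme values on $[0,b]$ are $\pm\varepsilon_b$. This forces (\ref{equi}). For $\lambda<0$, apply the same argument to $-(\lambda r-a\sinh r)$.
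\end{proof}

\subsection{The position of the halfspace median}

\begin{theorem}\label{thmpos}
Let $\bd X$ be a GH vector with $d\geq2$ and $b>0$, and let $\bd\mu+t_b\Sigma\bd\beta$ be its halfspace median.

\vspace{2mm}

\noindent(i) $D(\bd X)=1/2$ if and only if $\lambda=0$, and then $t_b=\delta/\gamma$.

\vspace{2mm}

\noindent(ii) We have
\begin{align}
\max\{\lambda-1/2,0\}&<a(t_b)<\lambda,&&\lambda>0,\label{pos1}\\
\lambda&<a(t_b)<\min\{\lambda+1/2,0\},&&\lambda<0.\label{pos2}
\end{align}
For each $\lambda\neq0$, these are the best possible bounds that depend only on $\lambda$.

\vspace{2mm}

\noindent(iii) Fix $\lambda\neq0$, $\delta$ and $\gamma$. Then $\varepsilon_b$ is strictly increasing in $b\in(0,\infty]$, so $D(\bd X)$ is strictly decreasing in $b$. The function $b\mapsto t_b$ is strictly increasing if $\lambda>0$, and strictly decreasing if $\lambda<0$.
\end{theorem}

\begin{proof}
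(i) If $\lambda=0$, the density (\ref{g}) is symmetric about $\log(\delta/\gamma)$, and Theorem \ref{thmmix}(i) applies. (This direction is also immediate from the univariate formula in \cite[Theorem 2.7]{go26}.) If $\lambda\neq0$, then $\varepsilon_b>0$ by Lemma \ref{lemshape}.

\vspace{2mm}

\noindent(ii) Let $t=t_b$, and let $c_0\in(0,b)$ be as in Lemma \ref{lemshape}. Put $\alpha_0=(\gamma^2+c_0^2)^{1/2}$, $\delta_0=(\delta^2+c_0^2t^2)^{1/2}$ and $z=\alpha_0\delta_0>0$. We compute the derivative of $\psi$ as in \cite{go26}. The equation $\partial\psi/\partial c=0$ at $c_0$ reads
\[\int_0^\infty(w-t)w^{\lambda-3/2}\exp\big(-(\delta_0^2/w+\alpha_0^2w)/2\big)\dd w=0.\]
By (\ref{kint}), this says that $t\alpha_0/\delta_0=K_{\lambda+1/2}(z)/K_{\lambda-1/2}(z)$. Since $2a(t)=\alpha_0^2t-\delta_0^2/t$, we obtain
\[a(t_b)=Q_\lambda(z):=\frac z2\bigg(\frac{K_{\lambda+1/2}(z)}{K_{\lambda-1/2}(z)}-\frac{K_{\lambda-1/2}(z)}{K_{\lambda+1/2}(z)}\bigg).\]
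The increasing map $x\mapsto z(x-1/x)/2$ sends $(\nu+\sqrt{\nu^2+z^2})/z$ to $\nu$. Hence (\ref{kratio}) yields $\lambda-1/2<a(t_b)<\lambda+1/2$. By Lemma \ref{lemshape}, $a(t_b)$ also lies strictly between $0$ and $\lambda$. This proves (\ref{pos1}) and (\ref{pos2}).

Now fix $\delta,\gamma>0$ and let $b\downarrow0$. Then $c_0\to0$ and $t_b$ stays bounded, so $a(t_b)\to Q_\lambda(\delta\gamma)$. For $\lambda>0$, the limiting forms (\ref{kzero}) and (\ref{kinf}) give $Q_\lambda(z)\to\max\{\lambda-1/2,0\}$ as $z\downarrow0$, and $Q_\lambda(z)\to\lambda$ as $z\to\infty$. As $Q_{-\lambda}=-Q_\lambda$, all four bounds are best possible.

\vspace{2mm}

\noindent(iii) Let $\lambda>0$ and $b<b'\leq\infty$. By Lemma \ref{lemshape}, $\psi(\cdot,t_b)$ is strictly increasing on $[b,b']$, so $U_{b'}(t_b)>\varepsilon_b=L_{b'}(t_b)$. Hence $t_{b'}>t_b$, and $\varepsilon_{b'}=L_{b'}(t_{b'})>L_{b'}(t_b)=\varepsilon_b$. For $\lambda<0$ the roles of $U$ and $L$ are exchanged.
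\end{proof}

The mode-median-mean inequality, proved for $d=1$ in \cite{go26}, now extends to all dimensions.

\begin{corollary}
Let $\delta,\gamma>0$. The mode of $\bd X$ is $\bd\mu+t_M\Sigma\bd\beta$ and its mean is $\bd\mu+\E[W]\Sigma\bd\beta$, where
\[t_M<\xi(\lambda-d/2)<\xi(\lambda-1/2)<t_b<\E[W].\]
\end{corollary}

\begin{proof}
By (\ref{kint}), the density of (\ref{canon}) is proportional to $\e^{bx_1}R^{\lambda-d/2}K_{\lambda-d/2}(\alpha R)$, where $R=\sqrt{\delta^2+|\bd x|^2}$. For fixed $x_1$ this decreases in $R$, so the mode is on the first axis. There the density is proportional to a univariate GH density with index $\lambda'=\lambda-(d-1)/2$. By \cite[Theorem 2.1]{gm21}, its mode is less than $b\,\xi(\lambda'-1/2)$.

Next, \cite[Proposition 2.3]{gm21} gives $\E[W]>\xi(\lambda)$ for all $\lambda$, and $\E[W]\geq\xi(\lambda+1/2)$ for $\lambda\leq-1/2$. For $-1/2<\lambda<0$ we have $\E[W]=(\delta/\gamma)K_{\lambda+1}(\delta\gamma)/K_\lambda(\delta\gamma)>\delta/\gamma=\xi(0)$. The result follows from Theorem \ref{thmpos}.
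\end{proof}

\subsection{The depth of the halfspace median}

For $\lambda>0$, let $G\sim\Gamma(\lambda,1)$. Let $\tau_\lambda$ be the positive solution of
\begin{equation}\label{tau}
\PP(G\leq\tau)=\inf_{\sigma\geq0}\PP(G+\sigma\sqrt GN>\tau),
\end{equation}
and define
\[D_\lambda=\PP(G\leq\tau_\lambda).\]
For $W=G$, equation (\ref{tau}) reads $\psi(\infty,\tau)=L_\infty(\tau)$. By (\ref{equi}) and monotonicity, it has the unique solution $t_\infty$. Thus $D_\lambda=1/2-\varepsilon_\infty$ for this mixing variable.

\begin{theorem}\label{thmdepth}
Let $\bd X$ be a GH vector with $d\geq2$ and index $\lambda\neq0$. Then
\begin{equation}\label{main}
D(\bd X)>D_{|\lambda|}.
\end{equation}
For each $d\geq2$ and $\lambda\neq0$ the constant is best possible. It is the limit of $D(\bd X)$ as $b\to\infty$ for VG distributions if $\lambda>0$, and for GH skew-$t$ distributions if $\lambda<0$. The function $\lambda\mapsto D_\lambda$ is strictly increasing on $(0,\infty)$, and $D_\lambda\to\sqrt2-1$ as $\lambda\downarrow0$.
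\end{theorem}

The proof rests on two lemmas. The first says, in effect, that a log-gamma variable is a concave and expanding function of a log-GIG variable whose index is at least as large. The idea of comparing skewness through convex transformations is due to van Zwet \cite{vz64}.

\begin{lemma}\label{lemtrans}
Let $W_1\sim GIG(\lambda_1,\delta,\gamma)$ and $W_2\sim\Gamma(\lambda_2,1)$, where $0<\lambda_2\leq\lambda_1$, and suppose that $\lambda_2<\lambda_1$ or $\delta>0$. Let $F_i$ be the distribution function of $Y_i=\log W_i$, and let $F_1(s_1)=F_2(s_2)$. Then there is a $k>1$ such that
\[F_2(s_2+kr)>F_1(s_1+r),\quad r\neq0.\]
\end{lemma}

\begin{proof}
Let $g_i=F_i'$. For $k>0$, put $H_k(r)=F_2(s_2+kr)-F_1(s_1+r)$. The derivative $H_k'$ has the same sign as
\[\ell_k(r)=\log\frac{kg_2(s_2+kr)}{g_1(s_1+r)}=\text{const}+(k\lambda_2-\lambda_1)r-B_0\e^{kr}+B_1\e^r+B_2\e^{-r},\]
where $B_0=\e^{s_2}$, $B_1=\gamma^2\e^{s_1}/2$ and $B_2=\delta^2\e^{-s_1}/2$. Since $H_k$ vanishes at $-\infty$, $0$ and $\infty$, Rolle's theorem shows that $\ell_k$ has a negative zero and a positive zero.

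First take $k=1$. By our assumptions,
\[\e^{-r}\ell_1'(r)=B_1-B_0-(\lambda_1-\lambda_2)\e^{-r}-B_2\e^{-2r}\]
is strictly increasing. Hence $\ell_1$ is negative between its two zeros. In particular, $g_2(s_2)<g_1(s_1)$.

Now take $k=g_1(s_1)/g_2(s_2)>1$. Then $\ell_k(0)=0$, so $\ell_k$ has three zeros $r_-<0<r_+$, and $\ell_k'$ has at least two. The function
\[\e^{-r}\ell_k''(r)=-k^2B_0\e^{(k-1)r}+B_1+B_2\e^{-2r}\]
is strictly decreasing. Therefore $\ell_k'$ has exactly two zeros, and its successive signs are $-,+,-$. It follows that the signs of $\ell_k$ on the four intervals determined by $r_-,0,r_+$ are $+,-,+,-$. So on each of $(-\infty,0)$ and $(0,\infty)$ the function $H_k$ increases strictly from $0$ and then decreases strictly to $0$. It is therefore positive there.
\end{proof}

The stretching factor $k$ is an obstacle, because the family $(T_\kappa)$ in (\ref{rep}) is not closed under scaling. The second lemma shows that stretching does map this family into its mixtures. For $\kappa=1$, the variable $V$ in the proof has a symmetric sinh-arcsinh distribution \cite{jp09}. The criterion that we use for normal scale mixtures is classical \cite{am74}.

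\begin{lemma}\label{lemscale}
Let $k>1$ and $0<\kappa<\infty$. There is a random variable $\kappa'\in(0,\infty)$, independent of $N$, such that $kT_\kappa=_dT_{\kappa'}$.
\end{lemma}

\begin{proof}
We must show that $V=\sinh(k\arsinh(N/\kappa))$ has the same law as some $N/\kappa'$. Put $p=1/k\in(0,1)$. The density of $V$ at $v$ is $(2\pi)^{-1/2}\kappa p\,f_1(v^2)\exp(-\kappa^2f_2(v^2)/2)$, where
\[f_1(x)=\frac{\cosh(p\arsinh\sqrt x)}{\sqrt{1+x}},\qquad f_2(x)=\sinh^2(p\arsinh\sqrt x).\]
From (\ref{hyp1}) and (\ref{hyp2}),
\[f_1(x)={}_2F_1\Big(\frac{1+p}2,\frac{1-p}2;\frac12;-x\Big),\qquad f_2'(x)=p^2\,{}_2F_1\Big(1+p,1-p;\frac32;-x\Big).\]
Both functions are completely monotone, by Euler's integral (\ref{euler}). Hence $\exp(-\kappa^2f_2/2)$ is completely monotone, and so is its product with $f_1$ \cite[Section XIII.4]{f71}. By Bernstein's theorem, the density of $V$ equals $\int_{[0,\infty)}\e^{-y^2v^2/2}\,\Pi(\mathrm dy)$ for some positive measure $\Pi$. As the density integrates to one, $\Pi$ has no atom at $0$ and $\sqrt{2\pi}\,y^{-1}\Pi(\mathrm dy)$ is a probability measure. We take this as the law of $\kappa'$.
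\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdepth}]
Let $W_1,W_2,s_1,s_2$ and $k$ be as in Lemma \ref{lemtrans}. We use superscripts to indicate the mixing variable. For $0<\kappa<\infty$, Lemmas \ref{lemtrans} and \ref{lemscale} give
\[\PP(Y_1-s_1>T_\kappa)>\PP(Y_2-s_2>kT_\kappa)=\PP(Y_2-s_2>T_{\kappa'}),\]
where $\kappa'$ is independent of $(N,Y_2)$. Conditioning on $\kappa'$ and using (\ref{rep}), we deduce that
\begin{equation}\label{comp}
L^{(2)}_\infty(\e^{s_2})>-\psi^{(1)}(c,\e^{s_1}),\quad0<c<\infty.
\end{equation}
Choose $\e^{s_1}=t^{(1)}_\infty$. By (\ref{equi}), (\ref{comp}) and the equality $F_1(s_1)=F_2(s_2)$,
\[L^{(2)}_\infty(\e^{s_2})>\varepsilon^{(1)}_\infty,\qquad\psi^{(2)}(\infty,\e^{s_2})=\psi^{(1)}(\infty,\e^{s_1})=\varepsilon^{(1)}_\infty.\]
Thus $L^{(2)}_\infty(t)>\varepsilon_\infty^{(1)}$ for $t\geq\e^{s_2}$, and $U^{(2)}_\infty(t)>\varepsilon_\infty^{(1)}$ for $t<\e^{s_2}$. Taking $t=t_\infty^{(2)}$ gives
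\begin{equation}\label{order}
\varepsilon^{(1)}_\infty<\varepsilon^{(2)}_\infty=1/2-D_{\lambda_2}.
\end{equation}

With $\delta=0$, (\ref{order}) shows that $D_\lambda$ is strictly increasing. With $\lambda_1=\lambda_2=\lambda>0$, it shows that $W\sim GIG(\lambda,\delta,\gamma)$ satisfies $\varepsilon_\infty<1/2-D_\lambda$ when $\delta>0$. When $\delta=0$ we have equality, by scale invariance. If $\lambda<0$, then $1/W\sim GIG(-\lambda,\gamma,\delta)$ has the same $\varepsilon_\infty$ as $W$. So again $\varepsilon_\infty\leq1/2-D_{|\lambda|}$, now with equality when $\gamma=0$.

By Theorem \ref{thmpos}(iii), $\varepsilon_b<\varepsilon_\infty$, which proves (\ref{main}). Optimality follows from (\ref{blim}), and the limit as $\lambda\downarrow0$ is (\ref{smalllim}).
\end{proof}

\begin{remark}
The smallest depths occur as $\lambda\to0$, although every GH distribution with $\lambda=0$ is angularly symmetric. There is no contradiction, since the extremal families have $\delta\gamma=0$, which is not allowed when $\lambda=0$.
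\end{remark}

\subsection{The halfspace median of the variance-gamma distribution}

We now study the extremal family in more detail, and so evaluate the constants of Theorem \ref{thmdepth}. The case $\lambda=1$ is the multivariate asymmetric Laplace distribution.

\begin{proposition}\label{propvg}
Let $\delta=0$, so that $a(t)=\gamma^2t/2$. Fix $\gamma>0$ and $b\in(0,\infty]$.

\vspace{2mm}

\noindent(i) Let $\lambda=1$ and $y_b=2b/(\alpha+b)$, with $y_\infty=1$. Then $a(t_b)$ is the unique solution $a>1/2$ of
\begin{equation}\label{lap}
\frac{\e^{-ay_b}}{2-y_b}+a\e^{1-2a}=1,
\end{equation}
and $1/2-\varepsilon_b=a\e^{1-2a}$.

\vspace{2mm}

\noindent(ii) Let $\rho_b=(2b^2/(\gamma^2+2b^2))^{1/2}$, with $\rho_\infty=1$. Then, as $\lambda\to\infty$,
\[a(t_b)=\lambda-\frac12+\frac{\rho_b^2}8+o(1),\qquad\varepsilon_b\sim\frac{\rho_b^3}{24\sqrt{2\pi\lambda}}.\]
\end{proposition}

\begin{proof}
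(i) Put $\alpha_c=\sqrt{\gamma^2+c^2}$. The variable $cW+\sqrt WN$ has density $\gamma^2\e^{cx-\alpha_c|x|}/(2\alpha_c)$. Integrating gives $\psi(c,t)+1/2=\e^{-ay}/(2-y)$, where $a=a(t)$, and $y=2c/(\alpha_c+c)$ increases from $0$ to $1$ with $c$. At an interior minimum we have $2-y=1/a$, so that $a>1/2$ and the minimum value is $a\e^{1-2a}$. The assertions now follow from (\ref{equi}). The solution is unique because the left-hand side of (\ref{lap}) is strictly decreasing for $a\geq1/2$.

\vspace{2mm}

\noindent(ii) Replacing $(W,c,t)$ by $(\gamma^2W/2,\sqrt2c/\gamma,\gamma^2t/2)$ does not change $\psi$, so we may take $\gamma^2=2$. Then $a(t)=t$. Fix $\eta\in\R$ and let $t=\lambda-\eta$. By (\ref{g}),
\[g(s+r)-g(s-r)=2g(s)\,\e^{-t(\cosh r-1)}\sinh\big(\eta r-t(\sinh r-r)\big),\]
and Stirling's formula gives $g(s)=t^\lambda\e^{-t}/\Gamma(\lambda)\sim\sqrt{t/(2\pi)}$. With $r=x/\sqrt t$, the displayed expression converges pointwise to $2\varphi(x)(\eta x-x^3/6)$.

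For $0\leq x\leq\sqrt t$, its absolute value is at most a constant multiple of $(x+x^3)\e^{-x^2/4}$. This follows from the inequalities $|\sinh w|\leq|w|\e^{|w|}$, $\cosh r-1\geq r^2/2$ and, for $0\leq r\leq1$, $\sinh r-r\leq r^3/5$. The integral of its absolute value over $x>\sqrt t$ is at most $\sqrt t\,\PP(|Y-s|>1)$, which is $O(\lambda^{-1/2})$ by Chebyshev's inequality for $W$. The convergence therefore holds in $L^1(0,\infty)$. On integrating, we find that, uniformly in $x\geq0$,
\[\tfrac12\sqrt t\,A(s,x/\sqrt t)\to h(x):=\varphi(x)\big(\eta-(x^2+2)/6\big).\]

Now $\sqrt t\,|T_\kappa|=j_t(|N|/c)$, where $j_t(x)=2\sqrt t\arsinh(x/(2\sqrt t))$. The functions $j_t$ are increasing and converge locally uniformly to the identity. Since $h$ is continuous and vanishes at infinity, $h\circ j_t\to h$ uniformly on $[0,\infty)$. Put $\rho=c/\sqrt{1+c^2}$. Then (\ref{rep}) and a Gaussian integral give, uniformly in $c\in(0,\infty]$,
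\begin{equation}\label{cubic}
\sqrt{2\pi\lambda}\,\psi(c,\lambda-\eta)\to\sqrt{2\pi}\,\E\,h(|N|/c)=(\eta-1/2)\rho+\rho^3/6.
\end{equation}

As $c$ ranges over $[0,b]$, $\rho$ ranges over $[0,\rho_b]$. For $\eta=\eta_0:=1/2-\rho_b^2/8$, the limit in (\ref{cubic}) is $\rho_b^3(4u^3-3u)/24$, where $u=\rho/\rho_b$. The Chebyshev polynomial $4u^3-3u$ has extreme values $\pm1$ on $[0,1]$, so (\ref{sand}) gives the asymptotic form of $\varepsilon_b$. If $\eta>\eta_0$, then (\ref{cubic}) shows that $U_b(\lambda-\eta)>L_b(\lambda-\eta)$ for large $\lambda$, and so $t_b>\lambda-\eta$. If $\eta<\eta_0$, these inequalities are reversed. Hence $t_b=\lambda-\eta_0+o(1)$.
\end{proof}

Taking $b=\infty$ and applying Theorem \ref{thmdepth} gives the following corollary.

\begin{corollary}\label{corvalues}
We have $D_1=1-\e^{-\tau_1}=0.4804\ldots$, where $\tau_1\approx0.6548$ is the solution $\tau>1/2$ of $\e^{-\tau}+\tau\e^{1-2\tau}=1$. Consequently, the halfspace median $\bd m$ of any GH vector with $|\lambda|\geq1$ satisfies
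\[0.48<\PP(\bd u^\top\bd X\leq\bd u^\top\bd m)<0.52,\quad\bd u\neq\bd0.\]
As $\lambda\to\infty$,
\[\tau_\lambda=\lambda-\frac38+o(1),\qquad D_\lambda=\frac12-\frac{1+o(1)}{24\sqrt{2\pi\lambda}}.\]
\end{corollary}

\begin{remark}
The value $\lambda-3/8$ takes the place of the familiar approximation $\lambda-1/3$ to the median of $\Gamma(\lambda,1)$. The constant relevant to the normal-inverse Gaussian distribution is $D_{1/2}$. A rough numerical evaluation of (\ref{rep}), which is not used in any proof, gives $D_{1/2}\approx0.47$.
\end{remark}

\subsection{Further results and comments}\label{secfurther}

The second skewness measure of Giorgi and McNeil \cite{gm16} is $1/2-D^*(\bd X)$, where $D^*(\bd X)$ is the depth of the coordinatewise median of the canonical form (\ref{canon}). This point is $m_bb\bd e_1$, where $m_b>0$ solves $\psi(b,m_b)=0$. It requires only a univariate median, to which the bounds of \cite{go26} apply. For $\lambda=0$ it coincides with the halfspace median. For $G\sim\Gamma(\lambda,1)$, define
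\[D^*_\lambda=\inf_{\sigma\geq0}\PP\big(G+\sigma\sqrt GN>\Med(G)\big).\]

\begin{proposition}\label{propcoord}
Let $\bd X$ be a GH vector with $d\geq2$, $b>0$ and $\lambda\neq0$. Then
\[3/8<D^*_{|\lambda|}<D^*(\bd X)<D(\bd X),\]
and the constant $D^*_{|\lambda|}$ is best possible. The function $\lambda\mapsto D^*_\lambda$ is strictly increasing, tends to $3/8$ as $\lambda\downarrow0$, and satisfies $D_1^*=(\e\log2)/4=0.4710\ldots$.
\end{proposition}

\begin{proof}
Let $\lambda>0$ and $m_\infty=\Med(W)$. By (\ref{equi}), $t_b<m_b$, so $D^*(\bd X)<D(\bd X)$. Since $\psi(0,m_b)=\psi(b,m_b)=0$, Lemma \ref{lemshape} shows that $U_b(m_b)=0<L_b(m_b)$ and $\psi(\infty,m_b)>0$. Thus $m_b<m_\infty$, and (\ref{axis}) gives
\[1/2-D^*(\bd X)=L_b(m_b)<L_\infty(m_\infty).\]
By the continuity of $\psi$, we have $m_b\to m_\infty$ and $L_b(m_b)\to L_\infty(m_\infty)$ as $b\to\infty$. If $\delta=0$, then $L_\infty(m_\infty)=1/2-D_\lambda^*$.

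The function $\psi(\cdot,m_\infty)$ vanishes at $0$ and $\infty$, so its minimum is attained in $(0,\infty)$. Applying (\ref{comp}) with $\e^{s_i}=\Med(W_i)$ therefore shows that $L_\infty(m_\infty)<1/2-D^*_\lambda$ when $\delta>0$, and that $D^*_\lambda$ is strictly increasing. For $\lambda<0$ the same argument gives $m_\infty<m_b<t_b$ and $1/2-D^*(\bd X)=U_b(m_b)<U_\infty(m_\infty)$, with convergence as $b\to\infty$. Passing from $W$ to $1/W$ exchanges $U_\infty(m_\infty)$ and $L_\infty(m_\infty)$, which reduces this case to the previous one.

Finally, if $F(s)=1/2$, log-concavity gives $-A(s,r)\leq F(s-r)F(s+r)\leq1/4$. Hence $D_\lambda^*\geq3/8$, and the inequality is strict by strict monotonicity. The limit as $\lambda\downarrow0$ follows from (\ref{small}) with $q=1/2$, because $\Med(G)^\lambda\to1/2$. As in the proof of Proposition \ref{propvg}(i), $D_1^*$ is the value of $a\e^{1-2a}$ at $a=\log2$.
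\end{proof}

Thus, in every dimension $d\geq2$, the suprema over the GH family of the two skewness measures of \cite{gm16} are exactly $3/2-\sqrt2=0.0857\ldots$ and $1/8$, and neither is attained.

For fixed $\lambda\neq0$, the quantity $\varepsilon_\infty$ depends only on $\delta\gamma$, and we have shown that it is largest when $\delta\gamma=0$. We have not determined whether it is monotone in $\delta\gamma$.

\appendix

\section{Modified Bessel and hypergeometric functions}\label{app}

Apart from (\ref{kratio}), the following facts are in \cite[Chapters 10 and 15]{olver}. The modified Bessel function of the second kind $K_\nu(z)$, $z>0$, is positive, even in $\nu$ and strictly increasing in $|\nu|$. The function $z^\nu K_\nu(z)$ is strictly decreasing in $z$. For $x,y>0$ and $\nu\in\R$,
\begin{equation}\label{kint}
\int_0^\infty w^{\nu-1}\exp\big(-(x^2/w+y^2w)/2\big)\dd w=2(x/y)^\nu K_\nu(xy).
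\end{equation}
The limiting forms are
\begin{align}
K_\nu(z)&\sim2^{|\nu|-1}\Gamma(|\nu|)z^{-|\nu|}\quad(\nu\neq0),\qquad K_0(z)\sim-\log z,&&z\downarrow0,\label{kzero}\\
K_\nu(z)&=\sqrt{\frac\pi{2z}}\,\e^{-z}\Big(1+\frac{4\nu^2-1}{8z}+O(z^{-2})\Big),&&z\to\infty.\label{kinf}
\end{align}
For $z>0$ and $\nu\in\R$ we have (see \cite{ln10,rs16} and \cite[Section 2]{gm21})
\begin{equation}\label{kratio}
\frac{\nu-1+\sqrt{(\nu-1)^2+z^2}}z<\frac{K_\nu(z)}{K_{\nu-1}(z)}<\frac{\nu+\sqrt{\nu^2+z^2}}z.
\end{equation}

For $x\geq0$, the Gauss hypergeometric function satisfies
\begin{align}
{}_2F_1\Big(\frac{1+p}2,\frac{1-p}2;\frac12;-x\Big)&=\frac{\cosh(p\arsinh\sqrt x)}{\sqrt{1+x}},\label{hyp1}\\
{}_2F_1\Big(p,-p;\frac12;-x\Big)&=\cosh(2p\arsinh\sqrt x),\label{hyp2}
\end{align}
and $\frac{\mathrm d}{\mathrm dx}\,{}_2F_1(p_1,p_2;p_3;-x)=-(p_1p_2/p_3)\,{}_2F_1(p_1+1,p_2+1;p_3+1;-x)$. For $p_3>p_2>0$,
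\begin{equation}\label{euler}
{}_2F_1(p_1,p_2;p_3;-x)=\frac{\Gamma(p_3)}{\Gamma(p_2)\Gamma(p_3-p_2)}\int_0^1\frac{y^{p_2-1}(1-y)^{p_3-p_2-1}}{(1+xy)^{p_1}}\dd y.
\end{equation}
If also $p_1>0$, the right-hand side is a completely monotone function of $x$.

\end{document}
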